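# Selling Falsifiable Data to a Competitor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that sells consumer data to a competitor gains when the competitor misprices, and so it has a reason to falsify the data. We study this problem in the Hotelling model of Gradwohl and Tennenholtz (2023), where transportation costs $t$ per unit of distance. Moving a consumer's record costs $k\le t$ per unit. The firms may use an intermediary, and any payments that do not depend on prices or sales. For every continuous positive density of consumers, the most that data can add to the buyer's sales profit is exactly a fraction $k/t$ of what complete, authentic data adds. A random sample attains this bound, whereas deterministic mechanisms add nothing when $k<t$. An efficient allocation requires $k\ge\lambda^*t$, where $\lambda^*\approx0.644$ solves $\lambda^3+12\lambda=8$. This condition is also sufficient if the density is nondecreasing from the buyer's end of the market to the midpoint.

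## 1 Introduction

A firm that buys data from a rival is taking pricing advice from the party that profits most from its mistakes. If a record overstates a consumer's loyalty to the buyer, the buyer asks too high a price and the seller wins the consumer. Such a record is often an estimate produced by the seller's own software, and may be hard to challenge.

Gradwohl and Tennenholtz (2023), henceforth GT, show that authentic data can be traded between competitors to everyone's benefit. In their Hotelling market, a data-holder knows the location of every consumer and a data-buyer knows none. Selling the locations in one interval maximizes joint profits when the good is valuable enough. Selling those in another interval is a Pareto improvement.

What remains of these gains if the data-holder can alter the records? How hard must falsification be for the data to be worth buying, and in what form should the data then be sold?

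In this paper we suppose that moving a record costs $k$ per unit of distance, where $k$ is at most the transportation cost $t$. The cost may reflect the work of fabricating a consistent history, or expected damages proportional to the error. The firms may use an intermediary that filters, coarsens or randomizes the records, and payments may depend on the records in any way. Payments may not depend on prices or sales.

Our first main result is an exact formula, valid for every consumer distribution in the model. The largest gain that the buyer can obtain from data is $k/t$ times its gain from complete, authentic data. To attain it, the intermediary forwards each record with probability $k/t$.

We then show that the randomness is essential. For every $k<t$, a deterministic mechanism leaves the buyer's half of the market just as it is without data. In particular, neither of GT's two mechanisms survives, whatever the payments. If the no-sharing equilibrium is unique, the same conclusion holds for all mechanisms at $k=0$, and a Pareto improvement is possible if and only if $k>0$.

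Our second main result concerns efficiency. Every consumer can be served by the nearer firm only if $k\ge\lambda^*t$, where $\lambda^*\approx0.644$ is the real root of $\lambda^3+12\lambda=8$. This threshold is exact for every density that is nondecreasing from the buyer's end to the midpoint, a class that includes the uniform density and all symmetric single-peaked ones.

To see why $k$ is compared with $t$, suppose all data is shared, and take two consumers on the buyer's half at distance $\delta$ from each other. The data-holder loses both. If it swaps their records, the buyer overprices one of them, and the data-holder earns $2t\delta$ from that consumer. The swap costs $2k\delta$. No payment schedule can deter it, because the same two records are filed. Sampling at rate $k/t$ reduces the gain to the cost. The work lies in showing that no other way of degrading the data does better.

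**Organization of the paper.** After discussing related work, we set up the model in Section 2. Section 3 determines the value of data. Section 4 treats deterministic mechanisms and costless falsification, Section 5 Pareto improvements, and Section 6 efficiency.

**Related literature.** The closest papers are GT and Choe, Cong and Wang (2024), who also show that a data-rich firm can soften competition by sharing part of its data. Both take the shared data to be authentic. Colin-Mourre, Garrido-Lucero and Loiseau (2026) study competitors who can misreport how much data they hold. Our concern is with what the data says.

Truth-telling among oligopolists is studied by Ziv (1993) and Goltsman and Pavlov (2014). Dai and Merotto (2026) characterize when mediated communication is possible in symmetric linear-quadratic games, and their impossibility result allows transfers. Corrao (2023) studies mediation of unverifiable information with payments. Our result for $k=0$ is in the spirit of this work. It also resembles the finding of Kuang, Li, Liu and Yu (2026) that a monopolist gains nothing when consumers choose their own segments. Our main results concern the range between unverifiable and authentic data, for which we obtain an exact value and an exact threshold.

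Costly falsification goes back to Lacker and Weinberg (1989); see Perez-Richet and Skreta (2022) for its role in test design. Balseiro, Besbes and Castro (2021) show that randomization is needed to make the most of a constant slack in a buyer's incentive constraints. In our model the slack grows with the size of the lie, and the pricing firm cannot commit.

We borrow several tools. The reduction to direct mechanisms combines Myerson (1982) with the triangle inequality, as in Kephart and Conitzer (2016). The upper bound adapts Rochet's (1987) cycle argument and the proof that posted prices are optimal (Myerson, 1981; Riley and Zeckhauser, 1983). Section 6 uses the equal-revenue segments of Bergemann, Brooks and Morris (2015).

## 2 The Model

The market is that of GT. Firm $A$, the data-buyer, is located at $0$, and firm $B$, the data-holder, at $1$. Neither has production costs. A consumer's location $\theta\in[0,1]$ has distribution $F$ with a continuous, strictly positive density $f$. Buying at price $p$ from a firm at distance $\delta$ gives utility $v-p-t\delta$, where $v>2t$, and not buying gives $0$. Only $B$ observes $\theta$.

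It is convenient to describe a consumer by $A$'s advantage,
$$x=t(1-2\theta)\in[-t,t].$$
We call $\{x>0\}$ *$A$'s half* and $\{x<0\}$ *$B$'s half*.

Filing the record $\hat\theta$ for a consumer at $\theta$ costs $B$ the amount $k|\theta-\hat\theta|$. Let $\lambda=k/t$, so that filing $y$ in place of $x$ costs $\frac\lambda2|x-y|$. We assume $\lambda\in[0,1]$; Lemma 1 will show that a larger cost adds nothing. The timing is as follows.

1. The firms agree on a mechanism.
2. A consumer arrives, and $B$ files a record with an intermediary.
3. The intermediary sends $A$ a signal, and $A$ sets a price $p\ge0$.
4. Firm $B$ observes $p$ and sets its own price. The consumer chooses, and the payment for the data is settled.

In the last stage, $A$ makes the sale if $p\le x$. Otherwise $B$ makes it, at the highest price the consumer accepts. Firm $B$ therefore earns
$$b(p,x)=\min\left\{(p-x)^+,\ v-\tfrac{t+x}{2}\right\},$$
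and the consumer's utility is $(v-t\theta-p)^+$. Since $v>2t$,
$$b(p,x)=(p-x)^+=(x-p)^++p-x\qquad\text{whenever }p\le t.\tag{1}$$
So, apart from a term in $p$ alone and a term in $x$ alone, $B$ has the payoff of a customer of $A$ with value $x$.

A *mechanism* consists of a measurable *pricing rule*, which assigns to each record $y$ a distribution of recommended prices, and an integrable payment $r(y)\in\mathbb R$ from $A$ to $B$. We write $E_y$ for expectation over the price given record $y$. We write $E$ and $\Pr$ for the joint law of $(x,p)$ under honest filing, and $E[Z;D]$ for $E[Z\mathbf 1_D]$. A mechanism is *deterministic* if the price is a function of the record.

**Definition 1.** A mechanism is *incentive compatible (IC)* if, for all $x,y\in[-t,t]$,
$$E_x\,b(p,x)+r(x)\ \ge\ E_y\,b(p,x)+r(y)-\tfrac\lambda2|x-y|,\tag{T}$$
and if its pricing rule is *obedient*: for every measurable $d:\mathbb R_+\to\mathbb R_+$,
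$$E[p;\ p\le x]\ \ge\ E[d(p);\ d(p)\le x].\tag{O}$$

Restricting attention to such mechanisms loses nothing. Consider an equilibrium of any protocol, possibly with extra messages and with falsification on the path. Assign to $x$ the distribution of $A$'s equilibrium price, and let $r(x)$ be the expected payment less the expected falsification cost. Type $x$ could copy type $y$ at an extra cost of at most $\frac\lambda2|x-y|$, which gives (T). Firm $A$ could apply $d$ to its price, which gives (O). Prices and $B$'s payoff are unchanged, and $A$ pays weakly less.

Let $\pi_A$ and $\pi_B$ denote profits from sales, before the payment. Define
$$R(z)=z\Pr(x\ge z),\qquad P_A=\arg\max_z R(z),\qquad \pi^0=\max_z R(z),\qquad \pi^1=E[x^+].$$
The no-sharing equilibria are those in which $A$ charges some $p_A\in P_A\subset(0,t)$, and they give $A$ the profit $\pi^0>0$. Complete, authentic data gives it $\pi^1$. Obedience implies $\pi_A\ge\pi^0$, and $\pi_A-\pi^0$ is the most that $A$ would pay for the data.

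In a mechanism of GT, firm $A$ charges $x^+$ on a set of shared consumers, and an optimal uniform price on the rest. Each such mechanism is thus a deterministic, obedient pricing rule.

Fix a no-sharing equilibrium. A mechanism is *individually rational (IR)* if, counting the payment, neither firm is worse off than in that equilibrium. Adding a constant to $r$ does not affect IC, so IR can be arranged exactly when $\pi_A+\pi_B$ does not fall. A mechanism is *Pareto-improving* if it is IR, harms no consumer in any realization, and strictly raises a firm's payoff or total consumer welfare.

We will use the following fact several times.

**Observation 1.** *Suppose an obedient rule earns $A$ nothing from the prices in a Borel set $D$. Then $\Pr(p\in D,\ x>0)=0$. In particular, $0<p\le t$ almost surely on $A$'s half.*

**Proof:** Replacing the prices in $D$ by $\varepsilon>0$ gains $\varepsilon\Pr(p\in D,\ x\ge\varepsilon)$. By (O), this is zero for every $\varepsilon$. ∎

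## 3 Random Samples and the Value of Data

Fix $p_A\in P_A$. The *$\lambda$-sample* of a pricing rule follows that rule with probability $\lambda$, and recommends $p_A$ otherwise. The draw is made after the record is filed. For example, the $\lambda$-sample of full sharing amounts to forwarding each record with probability $\lambda$.

**Proposition 1.** *For every $F$ and every $k\in[0,t]$, the maximum of $\pi_A$ over IC mechanisms is*
$$\pi^0+\frac kt\,(\pi^1-\pi^0).$$
*With suitable payments, it is attained by the $\lambda$-sample of any GT mechanism that shares all of $A$'s half.*

The proof rests on two lemmas. The first shows that sampling restores honesty.

**Lemma 1.** *The $\lambda$-sample of any obedient pricing rule is IC for some payments. In particular, when $k=t$, every obedient rule is IC for some payments.*

**Proof:** Condition (O) is linear in the law of $(x,p)$, so the sample is obedient. Let $\beta_y(x)=E_y\,b(p,x)$ under the original rule, and set
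$$r(y)=C-\lambda\left(\beta_y(y)+\tfrac y2\right).$$
The gain from filing $y$ in place of $x$ is then
$$\lambda\left[\left(\beta_y(x)+\tfrac x2\right)-\left(\beta_y(y)+\tfrac y2\right)-\tfrac12|x-y|\right].$$
The function $b(p,\cdot)$ is continuous and piecewise linear, with slopes in $[-1,0]$. Hence $z\mapsto\beta_y(z)+z/2$ is $\frac12$-Lipschitz, and the gain is at most zero. ∎

The second lemma says that if $A$ wins some consumer with probability above $\lambda$, then it must undercharge the consumers who are closer to it. Given an IC mechanism, let $X$ be the set of records in $(0,t]$ whose recommended price is almost surely at most $t$. By Observation 1, $X$ has full measure in $(0,t]$. For $y\in X$ and $z\in(0,t]$, define
$$q(y)=E_y\mathbf 1\{p\le y\},\qquad S_y(z)=E_y(z-p)^+,\qquad \phi(z)=\sup_{y\in X,\ y\le z}\,(q(y)-\lambda)^+ .$$
The function $\phi$ is nondecreasing, with values in $[0,1-\lambda]$.

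**Lemma 2.** *In every IC mechanism, $S_x(x)\ge\int_0^x\phi(z)\,dz$ for all $x\in X$.*

**Proof:** Take points $y_1<\dots<y_n<y_{n+1}=x$ in $X$. Add up the constraints (T) that prevent $y_{i+1}$ from filing $y_i$, for $i=1,\dots,n$, and the constraint that prevents $y_1$ from filing $x$. These misreports form a cycle, so the payments cancel. So do the terms $p-x$ in (1). The total distance is $2(x-y_1)$, and we obtain
$$\sum_{i=1}^{n+1}S_{y_i}(y_i)\ \ge\ \sum_{i=1}^{n}S_{y_i}(y_{i+1})+S_x(y_1)-\lambda(x-y_1).\tag{2}$$
Now $S_x(y_1)\ge0$, and $S_{y_i}(y_{i+1})-S_{y_i}(y_i)\ge q(y_i)(y_{i+1}-y_i)$. Therefore
$$S_x(x)\ \ge\ \sum_{i=1}^n(q(y_i)-\lambda)(y_{i+1}-y_i).\tag{3}$$

The function $q$ need not be monotone, so we must choose the points with care. For a finite set $Y\subset X\cap(0,x)$, let
$$\phi_Y(z)=\max\{(q(y)-\lambda)^+:\ y\in Y,\ y\le z\},$$
where an empty maximum is $0$. Applying (3) to the points at which this step function jumps gives $S_x(x)\ge\int_0^x\phi_Y$. If there are no jumps, this bound is trivial.

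Finally, fix an integer $m\ge2$. For each $j=1,\dots,m-1$, put into $Y$ a point of $X\cap(0,jx/m]$ that comes within $1/m$ of the supremum defining $\phi(jx/m)$. Then
$$S_x(x)\ \ge\ \frac xm\sum_{j=1}^{m-1}\left(\phi(jx/m)-\frac1m\right).$$
Since $\phi$ is monotone and bounded, the right side tends to $\int_0^x\phi$ as $m\to\infty$. ∎

**Proof of Proposition 1:** Firm $A$ earns nothing on $B$'s half, and it earns $xq(x)-S_x(x)$ from a consumer $x\in X$. By Lemma 2 and the inequality $q(x)\le\lambda+\phi(x)$,
$$xq(x)-S_x(x)\ \le\ \lambda x+x\phi(x)-\int_0^x\phi(z)\,dz.\tag{4}$$
Let $\nu$ be the measure on $[0,t)$ with $\nu([0,z])=\phi(z+)$. Its total mass is at most $1-\lambda$. At every continuity point $x<t$ of $\phi$,
$$x\phi(x)-\int_0^x\phi(z)\,dz=\int_{[0,x]}z\,d\nu(z).$$
Taking expectations over $A$'s half and applying Fubini's theorem gives
$$\pi_A\ \le\ \lambda\pi^1+\int R(z)\,d\nu(z)\ \le\ \lambda\pi^1+(1-\lambda)\pi^0.\tag{5}$$

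Conversely, a mechanism that shares all of $A$'s half gives $A$ the profit $\pi^1$. Its $\lambda$-sample gives $\lambda\pi^1+(1-\lambda)\pi^0$, and is IC by Lemma 1. ∎

Sampling multiplies the change in joint profits by $\lambda$. The sample can therefore be made IR whenever the original mechanism can.

**Example 1.** For uniform $F$ we have $p_A=t/2$, $\pi^0=t/8$ and $\pi^1=t/4$, so the data is worth at most $k/8$ to $A$. To attain this, forward each record in $[0,1/2]$ with probability $k/t$, and let $A$ charge $t/2$ to everyone else. The payment for a record $\hat\theta\le1/2$ is a constant plus $k\hat\theta$. Joint profits rise from $11t/16$ to $(11t+k)/16$, so the mechanism is IR for a suitable constant.

**Remark 1.** Our upper bounds and impossibility results use (T) only through (2), and so they extend in two directions.

First, they hold for every falsification cost that is $k$-Lipschitz in the true location, since the reduction after Definition 1 needs no more than that.

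Second, they hold if the intermediary can check that the filed records are distributed according to $F$, as in Lin and Liu (2024). Honesty must then be optimal only among couplings of $F$ with itself. An optimal coupling for a bounded Borel objective is concentrated on a cyclically monotone set (Beiglböck et al., 2009). Thus (2) still holds once a null set is removed from $X$.

## 4 Deterministic Data-Sharing and Costless Falsification

One might hope to replace sampling by the sale of a short interval, or of a coarse partition. The next result rules this out, even when $k$ is arbitrarily close to $t$.

**Proposition 2.** *Consider an IC mechanism, and suppose that either*

1. *$k<t$ and the mechanism is deterministic, or*
2. *$k=0$ and $P_A$ is a singleton.*

*Then there is some $p_A\in P_A$ such that $p=p_A$ almost surely on $A$'s half. Hence $\pi_A=\pi^0$, and total surplus is that of the no-sharing equilibrium with price $p_A$.*

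**Proof:** In the first case, write $p(x)$ for the price, and let $a=\inf\{x\in X:\ p(x)\le x\}$. This set is nonempty because $\pi_A\ge\pi^0>0$. We have $\phi=1-\lambda$ on $(a,t]$. If $A$ sells to $x\in X$, then $x\ge a$, and Lemma 2 gives
$$x-p(x)\ \ge\ (1-\lambda)(x-a)\ \ge\ (1-\lambda)(p(x)-a).$$
The deviation
$$d(p)=\max\{a,\ p+(1-\lambda)(p-a)\}$$
therefore loses no sales. It strictly raises every price other than $a$, so by (O) almost every sale is made at price $a$. By Observation 1, $p=a$ almost surely on $A$'s half. Then $R(a)=\pi_A\ge\pi^0$, so $a\in P_A$.

In the second case, let $P_A=\{p_A\}$. Since $\pi_A\ge\pi^0$, both inequalities in (5) are equalities. The second forces $\nu$ to be the unit mass at $p_A$. The first forces equality in (4) almost everywhere, and hence $q=\phi$ almost everywhere. So, up to a null set, $A$ sells exactly when $x\ge p_A$.

The deviation $d(p)=\max\{p,p_A\}$ now loses no sales, so almost every sale is made at a price of at least $p_A$. Since $\pi_A=p_A\Pr(x\ge p_A)$, almost every sale is made at exactly $p_A$. Observation 1 again gives $p=p_A$ on $A$'s half.

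In both cases $B$ serves its own half whatever the price, so the allocation is the no-sharing one. ∎

In particular, when $k<t$, no GT mechanism that shares a positive mass of $A$'s half is IC under any payments.

GT distinguish a direct effect of sharing, which is that $A$ can personalize prices, from an indirect effect, which is that $A$'s price to other consumers changes. Proposition 2 removes both effects on $A$'s half. The price increase on $B$'s half, which drives their firm-optimal mechanism, can still be obtained.

**Proposition 3.** *For every $k\in[0,t]$ and $p_A\in P_A$, there is a deterministic, IC and IR mechanism in which $A$ charges $p_A$ on its half and $B$ extracts the entire surplus of the consumers on its own half. If $P_A$ is a singleton, this mechanism maximizes joint profits among those covered by Proposition 2.*

**Proof:** Let $p(y)=p_A$ for $y\ge0$ and $p(y)=v-\frac{t-y}2$ for $y<0$. Let $r(y)=C-p(y)$.

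The rule is obedient: $p_A$ is optimal on $A$'s half, and no price earns anything on $B$'s half. Since $p(y)\ge p_A$ for every $y$,
$$b(p(y),x)-p(y)\ \le\ -\min\{x,p(y)\}\ \le\ -\min\{x,p_A\}.$$
Equality holds throughout at $y=x$. For $x\ge0$ this follows from (1), and for $x<0$ it follows from $p(x)-x=v-\frac{t+x}2$. Thus (T) holds even with $\lambda=0$.

Consumers on $B$'s half receive zero utility and the allocation is unchanged, so joint profits rise. Hence some $C$ gives IR. No mechanism earns more on $B$'s half, and Proposition 2 fixes profits on $A$'s half. ∎

In this mechanism $B$ pays $A$, dollar for dollar, for recommendations to raise its price. As in GT's firm-optimal mechanism, $A$ complies because it cannot win these consumers anyway. The firms' gain is purely a transfer from consumers.

## 5 Pareto-Improving Data-Sharing

Any positive cost of falsification restores part of the Pareto improvement found by GT. For $p_A\in P_A$, let
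$$\Delta=E\left[2x-p_A;\ \tfrac{p_A}2\le x\le p_A\right]>0.$$
This is the gain in joint profits from their Pareto-improving mechanism, which shares the consumers with $p_A/2\le x\le p_A$.

**Proposition 4.** *Suppose $P_A$ is a singleton. An IC, Pareto-improving mechanism exists if and only if $k>0$, and it cannot be deterministic if $k<t$. For $k>0$, the supremum of the gain in joint profits over such mechanisms lies between $\lambda\Delta$ and $\lambda(\pi^1-\pi^0)$.*

**Proof:** A Pareto improvement raises total surplus, so the negative claims follow from Proposition 2.

Now consider the rule that recommends $x$ on $[p_A/2,p_A]$ and $p_A$ elsewhere. It is obedient: $A$ earns the most it can on the interval, and outside it a price $z$ earns at most $R(z)\le R(p_A)$. No price exceeds $p_A$, so no consumer is harmed. Joint profit from a consumer in the interval rises from $p_A-x$ to $x$. By Lemma 1, the $\lambda$-sample of this rule is IC, and it raises joint profits by $\lambda\Delta$.

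For the upper bound, a mechanism that harms no consumer has $p\le p_A$. It therefore does not raise $\pi_B$, and Proposition 1 bounds the rise in $\pi_A$. ∎

**Example 2.** For uniform $F$, the intermediary forwards each record in $[1/4,3/8]$ with probability $k/t$. Joint profits rise by $k/32$, and no IC, Pareto-improving mechanism raises them by more than $k/8$.

## 6 Efficient Data-Sharing

A mechanism is *efficient* if almost every consumer buys from the nearer firm, that is, if $p\le x$ almost surely on $A$'s half. When $k<t$, neither samples nor deterministic IC mechanisms are efficient. Efficiency may nevertheless be possible if the intermediary recommends a random fraction of $x$.

Let $s$ be the real root of $s^3+3s=1$, and let $\lambda^*=2s\approx0.644$. Equivalently, $\lambda^*$ is the real root of $\lambda^3+12\lambda=8$.

**Proposition 5.**

1. *For every $F$, no IC mechanism is efficient if $k<\lambda^*t$.*
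2. *If $f$ is nondecreasing on $[0,1/2]$, then an efficient IC mechanism exists for every $k\ge\lambda^*t$.*
3. *For every $F$, an efficient IC mechanism exists for some $k<t$.*

**Proof:** Throughout the proof, probabilities and expectations are conditional on $x>0$. Let $g$ be the conditional density of $x$, extended by zero beyond $t$. On $(0,t]$ it satisfies $0<\underline g\le g\le\bar g<\infty$.

Consider an efficient rule with positive prices on $A$'s half, and let $U=p/x\in(0,1]$. Lowering a price cannot help $A$, because all of its half already buys. Raising $p$ to $p/u$ keeps the sale exactly when $U\le u$. Hence the rule is obedient if and only if, almost surely,
$$\Pr(U\le u\mid p)\le u\qquad\text{for all }u\in(0,1].\tag{6}$$
(For necessity, apply the deviation $p/u$ on an arbitrary Borel set of prices, first for rational $u$.)

*Part 1.* Take an efficient IC mechanism. Its prices on $A$'s half are positive by Observation 1, so (6) holds. Since $q=1$ almost everywhere, $\phi=1-\lambda$ on $(0,t]$. Lemma 2 gives $x-E_x\,p\ge(1-\lambda)x$ for almost every $x$, that is,
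$$E[U\mid x]\le\lambda.\tag{7}$$
So $U$ must be large given the price, and small given the consumer. We compare the two requirements by weighting consumers by $1/x$.

Let $h(u)=u^2-\lambda u$ and $\hat h(u)=h(\max\{u,\lambda/2\})$. The function $\hat h$ is nondecreasing, and $\hat h\le h$. By (6), the law of $U$ given $p$ stochastically dominates the uniform law. Therefore
$$E[h(U)\mid p]\ \ge\ \int_0^1\hat h(u)\,du=\frac13-\frac\lambda2-\frac{\lambda^3}{24}=:\kappa.$$
Note that $h(U)/p=(U-\lambda)/x$, and that $p\le x$. For every $\varepsilon>0$,
$$
\begin{aligned}
\kappa\,E\left[\tfrac1p;\ p\ge\varepsilon\right]
&\le E\left[\tfrac{U-\lambda}x;\ p\ge\varepsilon\right]\\
&=E\left[\tfrac{U-\lambda}x;\ x\ge\varepsilon\right]+E\left[\tfrac{\lambda-U}x;\ p<\varepsilon\le x\right]
\ \le\ \frac{\Pr(p<\varepsilon)}{\varepsilon},
\end{aligned}
$$
where the last step uses (7).

By (6), $\Pr(U>\frac12\mid p)\ge\frac12$. If $U>\frac12$ and $p<\varepsilon$, then $x<2\varepsilon$. Hence
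$$\Pr(p<\varepsilon)\le2\Pr(x<2\varepsilon)\le4\bar g\varepsilon,$$
and so $\kappa\,E[1/p;\ p\ge\varepsilon]\le4\bar g$ for every $\varepsilon$. But $E[1/p]\ge E[1/x]=\infty$, because $g\ge\underline g$. Letting $\varepsilon\to0$ forces $\kappa\le0$, which is equivalent to $\lambda\ge\lambda^*$.

*A family of mechanisms.* Let $G$ be a distribution on $(0,1]$. Draw $U$ independently of the record, with law proportional to $u\,dG(u)$, and let $\alpha=E[U]$. Fix any $w\in[0,t]$.

- For a record $y>0$, recommend $yU$ and set $r(y)=C-\alpha y/2$.
- For a record $y\le0$, recommend $w$ and set $r(y)=C-w$.

This mechanism is efficient. We check (T) for $\lambda=\alpha$, which implies it for all larger $\lambda$. By (1), the payoff from filing $y$ in place of $x$ is $C-x+W(x,y)$, where
$$W(x,y)=\begin{cases}E(x-yU)^++\frac\alpha2\,(y-|x-y|)&\text{if }y>0,\\[2pt](x-w)^+-\frac\alpha2|x-y|&\text{if }y\le0.\end{cases}$$
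Honesty gives $W(x,x)=(1-\frac\alpha2)x^+$. If $x\le0$, then $W(x,y)\le0$ for every $y$. If $x>0$, there are three cases.

- For $y\le0$, we have $W(x,y)\le x-\frac\alpha2x$.
- For $0<y\le x$, we have $W(x,y)=x-\alpha y+\frac\alpha2(2y-x)=x-\frac\alpha2x$.
- For $y>x$, we have $W(x,y)\le(1-\alpha)x+\frac\alpha2x=x-\frac\alpha2x$.

So (T) holds. It remains to choose $G$ so that (6) holds. Given $U=u$, the price has density $g(p/u)/u$. The law of $U$ given $p$ is therefore proportional to
$$g(p/u)\,dG(u).\tag{8}$$

*Part 2.* Let $G$ be the law of $\max\{V,s\}$, where $V$ is uniform on $[0,1]$. The assumption on $f$ makes $g$ nonincreasing on $(0,\infty)$, so $g(p/u)$ is nondecreasing in $u$. Reweighting by a nondecreasing function shifts a distribution upward. Hence (8) gives $\Pr(U\le u\mid p)\le G(u)\le u$, which is (6). Using $1=s^3+3s$,
$$\alpha=\frac{\int u^2\,dG}{\int u\,dG}=\frac{(1+2s^3)/3}{(1+s^2)/2}=2s=\lambda^*.$$

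*Part 3.* Let $G$ be uniform on $(1-\eta,1]$, where $\eta=\underline g/\bar g$. By (8), the law of $U$ given $p$ is supported on $[\max\{1-\eta,p/t\},1]$. Its density there is at least $\underline g/(\bar g\eta)=1$. Thus $\Pr(U>u\mid p)\ge1-u$ for all $u$, which is (6). Finally, $\alpha<1$. ∎

**Example 3.** Let $F$ be uniform and $k=\lambda^*t$, and use the mechanism of part 2 with $w=0.6t$. Then $\pi_A=\lambda^*t/4\approx0.161t$ and $\pi_B=0.55t$. Joint profits exceed the no-sharing level of $0.6875t$, so the mechanism is IR for a suitable $C$. Consumer welfare rises from $v-t$ to about $v-0.961t$, although some consumers are worse off.

**Remark 2.** Conditions (6) and (7) do not mention firm $B$, so the proof also yields a result about monopoly. Suppose that values have a bounded, nonincreasing density on $[0,t]$ that is bounded away from zero. Then the largest share of her value that an efficient segmentation can leave to every consumer, in expectation, is exactly $1-\lambda^*\approx0.356$. This is a proportional counterpart to the question of fair segmentation studied by Banerjee et al. (2023).

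## 7 Conclusion

We asked what data from a competitor is worth when the competitor can falsify it at a linear cost $k\le t$. The answer is a fraction $k/t$ of its authentic value, and a random sample delivers this fraction. For $k<t$, deterministic sales give the buyer nothing, although they can still raise prices for the seller's customers. Efficiency requires $k\ge\lambda^*t$, and this suffices when the density is nondecreasing on the buyer's half.

Two questions remain open. For $0<k<t$, we have not identified the randomized mechanism that maximizes joint profits, with or without the Pareto constraint. For general densities, we know only that the efficiency threshold lies in $[\lambda^*t,\,t)$.
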